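\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\CC}{\mathcal C}
\DeclareMathOperator{\epi}{epi}

\begin{document}

\title[Optimality conditions via relative subdifferentials]{A short proof of the optimality conditions via relative subdifferentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Thinh, Chuong and Qin obtained approximate and exact optimality conditions, in terms of relative subdifferentials, for minimizing the sum of a relatively Lipschitz function and a relatively lower semicontinuous function over a closed convex set. Their proof rests on a relative extremal principle. We prove their theorem in full by one application of Ekeland's principle to a quadratic penalty. The multipliers are explicit, and convexity alone shows that they satisfy the required tangency condition. The sum rules and the approximate mean value theorem for relative subdifferentials follow by short arguments.
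\end{abstract}

\maketitle

\section{Introduction}

A basic fact of nonsmooth analysis is the fuzzy Fermat rule: near a local minimizer of the sum of a Lipschitz function and a lower semicontinuous function, the two summands have subgradients that nearly cancel. Sum rules and mean value theorems are commonly derived from it; see \cite{BZ,Mor}.

Several recent works build a constraint set into the generalized derivative itself. Mordukhovich, Wu and Yang \cite{MWY1,MWY2} defined coderivatives relative to a set by keeping only those approximate normals that are images of tangent vectors under the duality mapping. They based the calculus of these objects on a relative extremal principle. Related finite-dimensional constructions are due to Qin, Thinh and Yao \cite{QTY}. Thinh, Chuong and Qin \cite{TCQ} then introduced relative subdifferentials in reflexive spaces in order to study the problem
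\begin{equation}\label{SP}\tag{SP}
\min\{f_1(x)+f_2(x)\mid x\in\CC\}.
\end{equation}
Here $\CC$ is closed and convex and, relative to $\CC$, the function $f_1$ is locally Lipschitz and $f_2$ is lower semicontinuous.

Their main result, \cite[Theorem~4.1]{TCQ}, gives approximate and exact Fermat rules for \eqref{SP}. It goes beyond the classical rule in that each multiplier must be the dual image of a vector tangent to $\CC$. The proof in \cite{TCQ}, the only earlier one we know, applies the relative extremal principle \cite[Theorem~6.2]{MWY2} to an epigraph and a hypograph. It bounds the vertical components of the resulting normals away from zero by means of the relative Aubin property and a dual estimate (\cite[Lemma~3.1]{TCQ} and \cite[Lemma~3.2]{MWY1}). It then shows that the base points lie on the graphs, determines signs, and rescales. The dual estimate is used again in passing to the limit.

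The proof given here needs none of these steps. We apply Ekeland's principle on $\CC\times\CC$, near the solution, to
\[
f_1(u)+f_2(v)+\frac{\lambda}{2}\|u-v\|^2
\]
for one explicit $\lambda$. At the resulting pair $(x_1,x_2)$ the multipliers are the dual images of $\lambda(x_2-x_1)$ and $\lambda(x_1-x_2)$. A chord of a convex set gives a tangent direction at each of its ends, so tangency is automatic.

Doubling the variables with a penalty is a classical device. It is familiar from viscosity solutions \cite{CL} and is a standard route to the unconstrained fuzzy rule; see \cite[Chapter~3]{BZ} and \cite[Lemma~17.9]{CV}. Dual images of chords also occur, as derivatives of the norm and accompanied by error terms, in the proof of \cite[Lemma~3.3]{MWY1}. Our contribution is the observation that, when both variables are kept in $\CC$, the classical penalty yields the relative multipliers exactly, so that no relative extremal principle or coderivative estimate is required.

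Section~2 fixes the definitions and states Ekeland's principle. Section~3 proves the optimality conditions and then deduces the sum rules of \cite{TCQ}. Section~4 deduces the mean value theorem, and Section~5 records where the assumptions are used.

\section{Preliminaries and Tools}

As in \cite{TCQ}, $X$ is a reflexive Banach space whose norm is Fr\'echet differentiable away from the origin. The local uniform convexity also assumed there will not be needed. We write $\B(x,r)$ for closed balls and $\bar\R:=\R\cup\{\pm\infty\}$. The space $X\times\R$ carries any of the usual product norms, so that $\|x\|\le\|(x,t)\|\le\|x\|+|t|$.

The duality mapping $J:X\to X^*$ is determined by $\langle J(x),x\rangle=\|x\|^2=\|J(x)\|^2$. It is the Fr\'echet derivative of $\frac12\|\cdot\|^2$, it is norm-to-norm continuous, and $J(tx)=tJ(x)$ for $t\in\R$; see \cite{Phelps}.

Throughout, $\CC\subset X$ is nonempty, closed and convex. The tangent cone $T(x,\CC)$ at $x\in\CC$ consists of the limits of sequences $(z_k-x)/t_k$ with $z_k\in\CC$ and $t_k\to0^+$. Since $\CC$ contains the segment between any two of its points,
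\begin{equation}\label{chord}
t(z-x)\in T(x,\CC)\qquad\text{for all }x,z\in\CC\text{ and }t>0.
\end{equation}

Let $f:X\to\bar\R$ be finite at $\bar x\in\CC$. We call $f$ \emph{locally Lipschitz with modulus $\ell$} (respectively, \emph{lsc}) \emph{relative to $\CC$ around $\bar x$} if, for some neighborhood $U$ of $\bar x$, its restriction to $\CC\cap U$ is $\ell$-Lipschitz (respectively, lower semicontinuous). We put $\epi f_\CC:=\{(u,t)\in\CC\times\R\mid t\ge f(u)\}$.

\begin{defi}[{\cite[Definition~3.1]{TCQ}}]\label{def}
Let $f$ be finite at $x\in\CC$ and let $\epsilon\ge0$.

(i) The \emph{relative $\epsilon$-regular subdifferential} $\widehat\partial^\epsilon_\CC f(x)$ is the set of all $x^*\in J(T(x,\CC))$ such that
\begin{equation}\label{geom}
\limsup_{(u,t)\xrightarrow{\epi f_\CC}(x,f(x))}
\frac{\langle x^*,u-x\rangle-(t-f(x))}{\|(u-x,t-f(x))\|}\le\epsilon.
\end{equation}

(ii) The \emph{relative limiting subdifferential} $\partial_\CC f(x)$ is the set of weak$^*$ limits of sequences $x_k^*\in\widehat\partial^{\epsilon_k}_\CC f(x_k)$, where $\epsilon_k\downarrow0$, $x_k\in\CC$, $x_k\to x$ and $f(x_k)\to f(x)$.
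\end{defi}

We say that $x^*$ is an \emph{$\epsilon$-subgradient of $f$ on $\CC$ at $x$} if
\begin{equation}\label{sub}
f(u)-f(x)+\epsilon\|u-x\|\ge\langle x^*,u-x\rangle+o(\|u-x\|)
\quad\text{as }u\to x\text{ in }\CC.
\end{equation}
In that case the numerator in \eqref{geom} is at most $\epsilon\|u-x\|+o(\|u-x\|)$, while the denominator is at least $\|u-x\|$. Hence \emph{every such $\epsilon$-subgradient lying in $J(T(x,\CC))$ belongs to $\widehat\partial^\epsilon_\CC f(x)$.}

Our only variational tool is the following.

\begin{lem}[Ekeland's principle \cite{Eke}]\label{eke}
Let $(M,d)$ be a complete metric space, let $F:M\to\R\cup\{\infty\}$ be lsc and bounded below, and let $\epsilon,r>0$. If $F(\bar z)<\inf F+\epsilon r$, then there is $z\in M$ such that $d(z,\bar z)<r$, $F(z)\le F(\bar z)$, and $F(w)+\epsilon d(w,z)\ge F(z)$ for all $w\in M$.
\end{lem}

\section{Optimality Conditions and Sum Rules for Relative Subdifferentials}

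We begin with the main theorem. Taking $\epsilon=\eta$ in it gives \cite[Theorem~4.1]{TCQ}, which asserts \eqref{exact} and, for small $\eta$, the inclusion \eqref{approx} with some $\epsilon\in(0,4\eta(\ell+1))$.

\begin{thm}\label{main}
Let $\bar x$ be a local optimal solution of \eqref{SP}, where $f_1,f_2:X\to\bar\R$ are finite at $\bar x$. Suppose that, relative to $\CC$ around $\bar x$, the function $f_1$ is locally Lipschitz with modulus $\ell\ge0$ and $f_2$ is lsc. Then for all $\eta,\epsilon>0$ there are $x_i\in\CC\cap\B(\bar x,\eta)$ with $|f_i(x_i)-f_i(\bar x)|\le\eta$, $i=1,2$, such that
\begin{equation}\label{approx}
0\in\widehat\partial^\epsilon_\CC f_1(x_1)+\widehat\partial^\epsilon_\CC f_2(x_2).
\end{equation}
More precisely, there are $\epsilon$-subgradients $x_i^*\in J(T(x_i,\CC))$ of $f_i$ on $\CC$ at $x_i$ with $x_1^*+x_2^*=0$ and $\|x_i^*\|\le2\ell$. Moreover,
\begin{equation}\label{exact}
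0\in\partial_\CC f_1(\bar x)+\partial_\CC f_2(\bar x).
\end{equation}
\end{thm}

\begin{proof}
Subtracting constants, assume that $f_1(\bar x)=f_2(\bar x)=0$. Choose $0<r\le\eta/(1+\ell)$ so that, on $D:=\CC\cap\B(\bar x,r)$, the function $f_1$ is $\ell$-Lipschitz, $f_2$ is lsc, and $f_2\ge-f_1$. Fix $\lambda>\ell^2/(2\epsilon r)$ and define on $D\times D$ the lsc function
\[
F(u,v):=f_1(u)+f_2(v)+\frac\lambda2\|u-v\|^2.
\]
Then $F(\bar x,\bar x)=0$ and, since $f_2(v)\ge-f_1(v)$,
\begin{equation}\label{lower}
F(u,v)\ge\frac\lambda2\|u-v\|^2-\ell\|u-v\|\ge-\frac{\ell^2}{2\lambda}>-\epsilon r.
\end{equation}
Lemma~\ref{eke}, with the sum metric on $D\times D$, gives $x_1,x_2\in D$ such that $\|x_i-\bar x\|<r$, $F(x_1,x_2)\le0$, and
\begin{equation}\label{min}
F(u,v)+\epsilon\|u-x_1\|+\epsilon\|v-x_2\|\ge F(x_1,x_2)\qquad\text{for all }u,v\in D.
\end{equation}
Set
\[
x_1^*:=J(\lambda(x_2-x_1)),\qquad x_2^*:=J(\lambda(x_1-x_2))=-x_1^*.
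\]
By \eqref{chord}, $x_i^*\in J(T(x_i,\CC))$. Every $u\in\CC$ close to $x_1$ lies in $D$, so \eqref{min} with $v=x_2$ gives
\begin{align*}
f_1(u)-f_1(x_1)+\epsilon\|u-x_1\|&\ge\frac\lambda2\bigl(\|x_1-x_2\|^2-\|u-x_2\|^2\bigr)\\
&=\langle x_1^*,u-x_1\rangle+o(\|u-x_1\|).
\end{align*}
Thus $x_1^*$ is an $\epsilon$-subgradient of $f_1$ on $\CC$ at $x_1$. Taking $u=x_1$ in \eqref{min} shows in the same way that $x_2^*$ is one of $f_2$ at $x_2$. This proves \eqref{approx}.

The remaining bounds come from $F(x_1,x_2)\le0$. Together with \eqref{lower}, it gives $\|x_i^*\|=\lambda\|x_1-x_2\|\le2\ell$. It also gives the right-hand inequality in
\[
-f_1(x_2)\le f_2(x_2)\le-f_1(x_1).
\]
As $|f_1|\le\ell r\le\eta$ on $D$, we get $|f_i(x_i)|\le\eta$ for $i=1,2$.

Finally, take $\eta=\epsilon=1/k$ for $k=1,2,\dots$. The corresponding multipliers $x_{1k}^*=-x_{2k}^*$ are bounded by $2\ell$, so by reflexivity a subsequence of $\{x_{1k}^*\}$ converges weak$^*$ to some $x^*$. By Definition~\ref{def}(ii), $x^*\in\partial_\CC f_1(\bar x)$ and $-x^*\in\partial_\CC f_2(\bar x)$, which proves \eqref{exact}.
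\end{proof}

\begin{remark}
Theorem~\ref{main} allows $f_2$ to equal $\infty$ at points of $\CC$ near $\bar x$. It therefore covers \cite[Example~4.1]{TCQ}, in which $\CC=[-\frac12,0]$, $\bar x=0$ and, on $\CC$, $f_1(x)=\frac1{1+x}-1$ and $f_2$ is the indicator function of $\{0\}$. That example reports that \eqref{exact} fails, on the basis of the value $\partial_\CC f_1(0)=\{-1\}$. This value is too small. Both functions attain their minimum over $\CC$ at $0$, so $0\in\partial_\CC f_i(0)$ for $i=1,2$, and \eqref{exact} holds.
\end{remark}

The rest of the paper consists of applications. We first recover the sum rules of \cite[Theorem~4.2]{TCQ}, using the optimality conditions once where the original argument uses them twice. The proof includes two known elementary facts: the comparison of \eqref{geom} with \eqref{sub} (cf.\ \cite[Theorem~1.86]{Mor}) and the inner semicontinuity of $J(T(\cdot,\CC))$ (cf.\ \cite[Proposition~2.3]{MWY1}).

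\begin{thm}\label{sum}
Let $f_1,f_2:X\to\bar\R$ be finite at $\bar x\in\CC$. Suppose that, relative to $\CC$ around $\bar x$, the function $f_1$ is locally Lipschitz with modulus $\ell$ and $f_2$ is lsc. Suppose also that the cone $J(T(x,\CC))$ is convex for all $x\in\CC$ near $\bar x$. Let $0\le\epsilon<\eta<1$ and $x^*\in\widehat\partial^\epsilon_\CC(f_1+f_2)(\bar x)$, and put $\beta:=\eta(1+\|x^*\|)/(1-\eta)$. Then there are $x_i\in\CC\cap\B(\bar x,\eta)$ with $|f_i(x_i)-f_i(\bar x)|\le\eta$, $i=1,2$, and elements $x_1^*\in\widehat\partial^{2\eta+\beta}_\CC f_1(x_1)$ and $x_2^*\in\widehat\partial^\eta_\CC f_2(x_2)$ such that
\begin{equation}\label{fuzzy}
\|x^*-x_1^*-x_2^*\|\le\eta,\qquad\|x_2^*\|\le2(\ell+\|x^*\|+\beta).
\end{equation}
Moreover,
\begin{equation}\label{limsum}
\partial_\CC(f_1+f_2)(\bar x)\subset\partial_\CC f_1(\bar x)+\partial_\CC f_2(\bar x).
\end{equation}
\end{thm}

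\begin{proof}
Put $f:=f_1+f_2$ and $s(u):=\langle x^*,u-\bar x\rangle-\beta\|u-\bar x\|$. Then $\bar x$ is a local minimizer of $f-s$ on $\CC$. Otherwise there would be points $(u,f(\bar x)+s(u))\in\epi f_\CC$ with $u\ne\bar x$ arbitrarily close to $(\bar x,f(\bar x))$, and at these points the quotient in \eqref{geom} is at least $\beta/(1+\|x^*\|+\beta)=\eta>\epsilon$.

Since $x^*\in J(T(\bar x,\CC))$ and $J$ is continuous, there are $t>0$ and $z\in\CC$ with $\|J(t(z-\bar x))-x^*\|<\eta$. Choose $\rho\in(0,\eta]$ so that
\[
\|J(t(z-u))-x^*\|\le\eta\quad\text{and}\quad|f_1(u)-f_1(\bar x)|\le\eta
\qquad\text{for }u\in\CC\cap\B(\bar x,\rho).
\]
The function $f_1-s$ has Lipschitz modulus $\ell+\|x^*\|+\beta$. Apply Theorem~\ref{main} to $f_1-s$ and $f_2$, with $(\rho,\eta)$ in place of $(\eta,\epsilon)$. It gives $x_1$, $x_2$ and $x_2^*$ with the required bounds, where $-x_2^*\in J(T(x_1,\CC))$ is an $\eta$-subgradient of $f_1-s$ on $\CC$ at $x_1$.

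The element $w^*:=J(t(z-x_1))$ lies in $J(T(x_1,\CC))$ by \eqref{chord}. It is within $\eta$ of $x^*$, so it is an $(\eta+\beta)$-subgradient of $s$ on $\CC$ at $x_1$. Adding the two inequalities \eqref{sub} shows that $x_1^*:=w^*-x_2^*$ is a $(2\eta+\beta)$-subgradient of $f_1$ on $\CC$ at $x_1$. It belongs to the convex cone $J(T(x_1,\CC))$, and the first assertion follows.

Now let $x^*\in\partial_\CC f(\bar x)$ be the weak$^*$ limit of $u_k^*\in\widehat\partial^{\epsilon_k}_\CC f(u_k)$, as in Definition~\ref{def}(ii). The sequence $\{u_k^*\}$ is bounded, and $f_i(u_k)\to f_i(\bar x)$ for $i=1,2$ because $f_1$ is continuous relative to $\CC$ at $\bar x$. For large $k$ the first assertion applies to $u_k$ and $u_k^*$, with the same $\ell$ and with $\eta=2\epsilon_k$. It yields $x_{1k}^*$ and $x_{2k}^*$ with tolerances tending to zero, and $\{x_{2k}^*\}$ is bounded by \eqref{fuzzy}. Pass to a subsequence along which the tolerances decrease and $x_{2k}^*$ converges weak$^*$ to some $y^*$. By \eqref{fuzzy}, $x_{1k}^*$ converges weak$^*$ to $x^*-y^*$. Hence $y^*\in\partial_\CC f_2(\bar x)$ and $x^*-y^*\in\partial_\CC f_1(\bar x)$, which proves \eqref{limsum}.
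\end{proof}

\section{A Mean Value Theorem via Relative Subdifferentials}

We next recover \cite[Theorem~5.1]{TCQ}, a relative form of Zagrodny's approximate mean value theorem \cite{Zag}. The reduction to the optimality conditions is the one used in \cite{TCQ}.

\begin{thm}\label{mvt}
Let $a\ne b$ be points of $X$, and let $f:X\to\bar\R$ be finite at $a$ and $b$. Suppose that the restriction of $f$ to $[a,b]$ is lsc and does not take the value $-\infty$. Put $m:=f(b)-f(a)$ and $g(x):=m\|x-b\|/\|b-a\|$, and let $c\in[a,b)$ minimize $f+g$ on $[a,b]$. Then for every sequence $\epsilon_k\downarrow0$ there are $x_k\in[a,b]$ and $x_k^*\in\widehat\partial^{\epsilon_k}_{[a,b]}f(x_k)$ such that $x_k\to c$, $f(x_k)\to f(c)$, and
\begin{equation}\label{mv}
\liminf_{k\to\infty}\langle x_k^*,b-a\rangle\ge m,\qquad
\liminf_{k\to\infty}\langle x_k^*,b-x_k\rangle\ge\frac{\|b-c\|}{\|b-a\|}\,m.
\end{equation}
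If $c\ne a$, then also $\langle x_k^*,b-a\rangle\to m$.
\end{thm}

\begin{proof}
Apply Theorem~\ref{main} at $c$ with $\CC=[a,b]$, $f_1=g$, $f_2=f$ and $\eta=\epsilon=\epsilon_k$. We obtain $x_k\to c$ with $f(x_k)\to f(c)$, elements $x_k^*\in\widehat\partial^{\epsilon_k}_{[a,b]}f(x_k)$, and points $u_k\to c$ at which $-x_k^*$ is an $\epsilon_k$-subgradient of $g$ on $[a,b]$. Whenever $u_k+t(b-a)\in[a,b]$, we have $g(u_k+t(b-a))=g(u_k)-tm$. For such $t$, \eqref{sub} reads
\[
t\bigl(\langle x_k^*,b-a\rangle-m\bigr)\ge-\epsilon_k|t|\,\|b-a\|+o(|t|).
\]
For large $k$ we have $u_k\ne b$, so we may let $t\to0^+$ and obtain $\langle x_k^*,b-a\rangle\ge m-\epsilon_k\|b-a\|$. Since $b-x_k=\frac{\|b-x_k\|}{\|b-a\|}(b-a)$, both inequalities in \eqref{mv} follow. If $c\ne a$, then $u_k\ne a$ for large $k$, and letting $t\to0^-$ gives $\langle x_k^*,b-a\rangle\le m+\epsilon_k\|b-a\|$ as well.
\end{proof}

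\section{Concluding Remarks}

Each assumption on $X$ and $\CC$ has a single role in the proof of Theorem~\ref{main}. Completeness of $X$ and closedness of $\CC$ permit the use of Ekeland's principle. Smoothness of the norm allows the penalty to be differentiated. Convexity of $\CC$ gives \eqref{chord}. Reflexivity serves only to extract a convergent subsequence at the end. In particular, the approximate conclusions \eqref{approx} and \eqref{fuzzy}, as well as Theorem~\ref{mvt}, hold in every Banach space whose norm is Fr\'echet differentiable away from the origin.

\end{document}
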